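# Preprocessing does not lower the ln n threshold for domination under random failures, assuming strong one-way functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sensors of a known network of order $n$ fail independently, and a small dominating set of the survivors must then be found quickly. We allow unlimited computation before the failures and any polynomial-size circuit after them. Assume that some one-way function on $t$ bits has security $2^{t^{1/2+\alpha}}$ against circuits, for a constant $\alpha>0$. We prove that, for every fixed survival probability in $(0,1)$ and every $\varepsilon>0$, there are bipartite networks on which no such circuit comes within a factor $(1-\varepsilon)\ln n$ of the expected optimum. The greedy algorithm, run from scratch, matches this bound up to lower-order terms. Under exponential security, the bound already holds with $\omega(\log n)$ unreliable sensors, whereas $O(\log n)$ of them can be handled exactly.

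## 1 Sensor failures and the recomputation of a dominating set

In a wireless sensor network, some sensors act as masters and process the messages of their neighbors. Every other sensor needs a master next to it, so the masters form a dominating set. When sensors break down, new masters must be chosen at once. The network and the failure probabilities, however, are known long before the emergency. This led Boria, Murat and Paschos [6] to treat the problem in two stages:

- before the failures, compute and store an a priori solution;
- after the failures, adapt it to the surviving network by a fast modification strategy.

In their problem, PROBABILISTIC MIN DOMINATING SET, the stored object is a dominating set. The strategy keeps its surviving members and adds every survivor left undominated. They observe that each choice of strategy defines a different problem. We ask what the best choice can achieve: *if anything may be computed in advance, can a fast strategy guarantee a better ratio than a fast algorithm that has never seen the network?*

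Let $G(V,E)$ be a graph of order $n$. Each vertex $v$ survives independently with probability $p_v$, and $V'$ denotes the set of survivors. A *modification strategy* for $G$ is a Boolean circuit $\mathtt M$ that maps each $V'$ to a dominating set $\mathtt M(V')$ of $G[V']$. Circuit size counts inputs, outputs and gates of fan-in at most two. Writing $\gamma$ for the domination number, we compare the functional of $\mathtt M$ with the cost of exact reoptimization:

$$
\mathbb E(G,\mathtt M)=\sum_{V'\subseteq V}\Pr[V']\,|\mathtt M(V')|,
\qquad
\mathbb E^*(G)=\sum_{V'\subseteq V}\Pr[V']\,\gamma(G[V']).
$$

The *ratio* of $\mathtt M$ is $\mathbb E(G,\mathtt M)/\mathbb E^*(G)$. This benchmark differs from that of [6], which is the best a priori set for one fixed strategy.

The circuit may depend arbitrarily on $G$ and on the probabilities. Polynomial-size strategies therefore include every polynomial-time algorithm that consults polynomially many precomputed bits, however costly these were to obtain. The strategy of [6], with an optimal a priori set, is one example. Our lower bounds also cover randomized strategies, since they hold for every fixing of the coins.

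**Proposition 1.** *Every network has a polynomial-size strategy of ratio at most $1+\ln n$. If only $O(\log n)$ vertices have $p_v<1$, there is a polynomial-size strategy of ratio $1$.*

**Proof.** For the first claim, run the greedy algorithm [18] on $G[V']$. For the second, store an optimal solution for each of the polynomially many possible sets $V'$. ∎

We show that both claims are essentially best possible, under the following kind of assumption. Let $f$ be a family of functions $\{0,1\}^t\to\{0,1\}^{t'}$ computed by circuits of size polynomial in $t$. Call $f$ *$\lambda$-hard* if, for all large $t$, every circuit of size at most $2^{\lambda(t)}$ finds a preimage of $f(w)$, for uniform $w$, with probability at most $2^{-\lambda(t)}$. Exponentiation on a suitable elliptic curve is a standard candidate even for $\lambda=\Omega(t)$. It has this hardness against generic algorithms with preprocessing [8].

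Our main result (Theorem 1) is the following.

> *If a $t^{1/2+\alpha}$-hard function exists for some $\alpha>0$, then for all fixed $p,\varepsilon\in(0,1)$, polynomial-size strategies cannot guarantee a ratio below $(1-\varepsilon)\ln n$, even in bipartite graphs whose vertices all survive with probability $p$.*

If an $\Omega(t)$-hard function exists, the same bound holds when only $\omega(\log n)$ sensors can fail (Theorem 2). Section 2 discusses earlier work. Section 3 constructs the networks, and Section 4 proves the two theorems.

## 2 Some background on preprocessing and random failures

A priori optimization was developed as a substitute for solving every random sub-instance anew [4]. It can escape the usual limits on approximation, as the next example shows.

**Example 1.** Consider MAX INDEPENDENT SET with a fixed survival probability $p$. Without preprocessing, the surviving instance is hard to approximate within $n^{1-\varepsilon}$ unless $\mathbf{NP}\subseteq\mathbf{BPP}$ [22]. With preprocessing, one stores a maximum independent set of $G$ and returns its survivors. This is within the constant factor $1/p$ of the expected optimum. ∎

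So the $(1-\varepsilon)\ln n$ hardness of MIN SET COVER [12, 11] does not by itself answer our question. The closest lower bounds treat randomness and preprocessing separately. Reichman and Shinkar [22] prove hardness under random deletions, but encode the hard instance in the base graph, where preprocessing would solve it. Feige and Jozeph [13] prove hardness of approximation for constraint satisfaction with unlimited preprocessing, but the rest of the input is adversarial.

Other work restricts the form of the strategy. Grandoni et al. [15] give logarithmic upper bounds and nearly logarithmic lower bounds for set cover with random elements, when each element is assigned to a set in advance. Censor-Hillel, Dudeja and Giakkoupis [7] obtain a logarithmic ratio for domination under random edge failures with one round of communication. We know of no earlier tight bound against all efficient strategies with both independent failures and unlimited preprocessing.

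Such a bound makes an $\mathbf{NP}$ search problem hard on average, which is not known to follow from the worst-case hardness of $\mathbf{NP}$. This is why we start from a one-way function. Three difficulties then arise:

1. the hard instance must be carried by the random failure pattern, and almost every pattern must admit a small dominating set;
2. an approximate solution may misread a few failures, so the instance must stay hard when the solver can move to a nearby pattern;
3. small dominating sets almost always exist, so the reduction must recover a witness from the solution itself.

Several of our tools are known. The hashing in Section 3.1 follows Impagliazzo and Levin [17] and uses the set-size protocol of Goldwasser and Sipser [14]. Hard search problems with guaranteed solutions are constructed in [16], and the worst-case hardness of solving some nearby instance is studied in [5]. Section 3.2 uses assignment testers [3, 9, 10], parallel repetition [21, 11] and the grouping of coordinates from [1]. Section 3.3 uses the partition systems of [19, 12], arranged as in [20], and replicates vertices as in [22]. Applebaum [2] earlier derived hardness of gap problems from exponentially strong cryptographic assumptions.

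What we add is an error-tolerant form of the hard search problem, a gadget by which failed sensors disable answers in a two-player game, and a way to recover a witness from the remaining answers.

## 3 From a one-way function to a sensor network

Fix $p\in(0,1)$, $\delta\in(0,1/4)$, a $\lambda$-hard function $f$, and a function $m=m(t)$ such that

$$
t^{\theta}\le m=o(\lambda)\qquad\text{for a constant }\theta>1/2. \tag{1}
$$

The network will have about $e^m$ vertices. Throughout, $t$ is sufficiently large, constants may depend on the fixed data, and $\tilde O$ hides powers of $\ln t$. A circuit with constant output inverts $f$ with probability at least $2^{-t}$, so $\lambda\le t$. Thus

$$
2^{\tilde O(\sqrt t)}=e^{o(m)},\qquad m=o(t). \tag{2}
$$

Set $d=\lceil\sqrt t\,\ln t\rceil$. We write $[j]=\{1,\dots,j\}$ and identify a binary string with the set of positions of its ones. We will use twice the following consequence of Chebyshev's inequality: a sum of pairwise independent indicators with mean $u$ is zero with probability at most $1/u$.

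### 3.1 A search problem that tolerates errors

**Lemma 1.** *There are $b=O(t)$ and a relation $R\subseteq\{0,1\}^b\times\{0,1\}^t$, with membership certificates checked by a circuit of size polynomial in $t$, such that the following holds. Let $x\in\{0,1\}^b$ have independent bits, each equal to $1$ with probability $p$. Call $w$ a* near witness *for $x$ if $(y,w)\in R$ for some $y$ with $|y\setminus x|\le d$.*

*(a) With probability at least $1-t^{-3}$, some $w$ satisfies $(x,w)\in R$.*

*(b) If a circuit of size at most $2^{\lambda/2}$ maps $x$ to a list of strings, the list contains a near witness for $x$ with probability at most $t^{-3}$.*

**Proof.** Let $\nu(z)$ be the probability that $f(w)=z$ for uniform $w$. Sort the images of $f$ into the classes $2^{-h}\le\nu(z)<2^{1-h}$, for $h=0,\dots,t$. Some class $Z_0$ has total probability at least $1/(t+1)$. For its index $h$,

$$
|Z_0|\ge \frac{2^h}{2t+2}.
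$$

A circuit with constant output inverts $f$ with probability at least $2^{-h}$, so $h\ge\lambda$.

*Certifying likely images.* We first find a set $Z$, with polynomially checkable certificates, such that

$$
Z_0\subseteq Z\subseteq\{z:\nu(z)\ge 2^{-h}/16\}. \tag{3}
$$

If $h\ge t-2$, take the image of $f$. Otherwise, consider a random affine map $\mathbb F_2^t\to\mathbb F_2^{t-h-2}$. It vanishes on some preimage of $z$ with probability at least $3/4$ if $z\in Z_0$, by Chebyshev's inequality. It does so with probability at most $1/4$ if $\nu(z)<2^{-h}/16$, by the union bound.

Draw $8(t+1)$ such maps independently. Put $z$ in $Z$ if at least half of them vanish on some preimage of $z$; these preimages form the certificate. By Hoeffding's inequality, a given image violates (3) with probability at most $e^{-t-1}$. There are at most $2^t$ images, so some choice of the maps gives (3).

*Hashing images to failure patterns.* Let $\eta$ be the binary entropy of $p$, and set

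$$
\kappa=\left|\log_2\frac p{1-p}\right|,\qquad b=\left\lfloor\frac{h-(\kappa+2)d}{\eta}\right\rfloor .
$$

Since $d=o(\lambda)$ and $\lambda\le h\le t$, we have $1\le b=O(t)$. Let $\mu$ be the distribution of $x$, and let $T$ be the set of strings with $\bigl||x|-pb\bigr|\le d$. Hoeffding's inequality gives $1-\mu(T)\le 2e^{-2d^2/b}=e^{-\Omega(\ln^2t)}$. For $x\in T$, the number $\log_2\mu(x)$ is within $\kappa d$ of $-\eta b$. Hence

$$
2^{2d-h}\le\mu(x)\le 2^{O(d)-h}\qquad(x\in T). \tag{4}
$$

Take a prime $P$ between $2^{t+t'}$ and $2^{t+t'+1}$, and read the images of $f$ as residues modulo $P$. Draw independent uniform residues $u_i,v_i$ for $i\in[b]$. Let the $i$-th bit of $H(z)$ be $1$ exactly when $(u_iz+v_i\bmod P)<pP$.

The strings $H(z)$ are pairwise independent. The bits of each one are independent, with means within $2^{-t}$ of $p$, so $\Pr[H(z)=x]\ge\mu(x)/2$. For $x\in T$, the expected number of $z\in Z_0$ with $H(z)=x$ is therefore at least $2^{2d}/(4t+4)\ge2^d$. So $x\notin H(Z_0)$ with probability at most $2^{-d}$. Fix an $H$ with $\mu(T\setminus H(Z_0))\le2^{-d}$, and define

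$$
R=\{(y,w):\ y\in T,\ f(w)\in Z,\ H(f(w))=y\}.
$$

Property (a) follows, since $1-\mu(T)+2^{-d}\le t^{-3}$.

*Hardness.* Take a circuit as in (b). Let $X$ be the set of $x\in T$ for which it lists a near witness $w_x$. It suffices to prove $\mu(X)<2^{-d}$. Suppose otherwise. Then $|X|\ge2^{h-O(d)}$ by (4).

For $x\in X$, put $z_x=f(w_x)\in Z$ and $y=H(z_x)$. Both $x$ and $y$ lie in $T$, and $|y\setminus x|\le d$. Hence $|x\setminus y|\le3d$, and $x$ is within Hamming distance $4d$ of $H(z_x)$. A ball of this radius has $2^{\tilde O(\sqrt t)}$ points. So the $z_x$ take at least $2^{h-\tilde O(\sqrt t)}$ distinct values. By (3), these values have total $\nu$-probability at least $2^{-\tilde O(\sqrt t)}>2^{-\lambda}$.

Now, given $z$, run the circuit on every string within distance $4d$ of $H(z)$, and test each listed $w$ for $f(w)=z$. This inverts every $z_x$ and has size at most $2^{\lambda/2+\tilde O(\sqrt t)}\le2^\lambda$, contradicting the hardness of $f$. ∎

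### 3.2 A two-player game

We use two published results. The first is the existence of assignment testers, also called PCPs of proximity.

**Fact 1** (Dinur [9]). *There are a constant $\rho\in(0,1)$ and a finite alphabet $\Sigma_0$ with the following property. For every satisfiable Boolean circuit $\Phi$ there is a list of polynomially many constraints, each on two variables. The variables are the Boolean inputs of $\Phi$ and new variables over $\Sigma_0$. Every input accepted by $\Phi$ extends to an assignment satisfying all constraints. If an input has relative Hamming distance at least $\zeta$ from every accepted input, each extension of it violates at least a fraction $\rho\zeta$ of the constraints.*

In a two-player game, a referee draws a pair of questions and the players answer without communicating. The *value* is their best winning probability. In a *projection game*, for each pair of questions and each answer of the first player, at most one answer of the second player wins. In the *$k$-fold repetition*, $k$ independent pairs of questions are asked at once and all must be won.

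**Fact 2** (Rao [21], in the form of [11, Corollary 1.2]). *If a projection game has value at most $1-\zeta$, its $k$-fold repetition has value at most $(1-\zeta^2/16)^k$.*

Regard a pair $(y,w)$ as one string $\xi$ with $b+t$ coordinates. A *block* is a sequence $S$ of $\ell=\lceil\sqrt t\rceil$ coordinates, with repetitions allowed, and $\xi|_S\in\{0,1\}^\ell$ lists the corresponding bits.

**Lemma 2.** *There are blocks $S_1,\dots,S_r$, with $r=\tilde O(\sqrt t)$, and a list $\mathcal C$ of $t^{O(1)}$ constraints, each on one or two variables. The variables are* block variables *$X_1,\dots,X_r\in\{0,1\}^\ell$ and others with constant-size domains. They satisfy:*

*(i) any $r/2$ or more blocks together contain all but at most $d$ coordinates;*

*(ii) for each $\xi\in R$, some assignment with $X_j=\xi|_{S_j}$ for all $j$ satisfies $\mathcal C$;*

*(iii) if an assignment violates less than a fraction $\rho/16$ of $\mathcal C$, then for some $\xi\in R$ it has $X_j=\xi|_{S_j}$ for at least $r/2$ indices $j$.*

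**Proof.** Draw all entries of all blocks independently and uniformly. A block misses a given set of $d$ coordinates with probability at most $e^{-d\ell/(b+t)}\le1/16$. So at least $r/2$ blocks miss it with probability at most $2^r16^{-r/2}=2^{-r}$. There are at most $(b+t)^d$ such sets. Thus (i) holds for some choice with $r=\lceil d\log_2(b+t)\rceil+1$.

Let $\mathrm{Enc}:\{0,1\}^\ell\to\{0,1\}^{\ell'}$ be a linear code of relative distance at least $1/4$, with $\ell'$ polynomial in $t$. By repeating the codewords, make $\ell'$ at least the combined length of $\xi$ and its certificate.

Let $\Phi$ take as input $r$ words $c_j\in\{0,1\}^{\ell'}$, a string $\xi$ and a certificate. It checks that the certificate proves $\xi\in R$ and that $c_j=\mathrm{Enc}(\xi|_{S_j})$ for every $j$. It has at most $2r\ell'$ inputs. Apply Fact 1 to $\Phi$, then replace each bit of $c_j$ in the constraints by the corresponding bit of $\mathrm{Enc}(X_j)$. This gives $\mathcal C$, and (ii) is immediate.

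If the conclusion of (iii) fails, the induced input of $\Phi$ differs from every accepted input in at least $(r/2)(\ell'/4)$ positions. This is a relative distance of at least $1/16$, so Fact 1 gives (iii). ∎

We may assume $|\mathcal C|\ge2$, by listing every constraint twice. In the *basic game*, the referee sends a uniform constraint to the first player and a uniform variable of that constraint to the second. The first answers with an assignment satisfying the constraint, and the second with a value. They win if they agree on the variable.

Repeat this game $k=\lceil\ln^2t\rceil$ times. The first player now receives a uniform question $a\in A=\mathcal C^k$, and the second receives a $k$-tuple $q$ of variables. Put $N=|A|$, so that

$$
t=o(N),\qquad \ln N=O(\ln^3t). \tag{5}
$$

A *label* of $a$ is a $k$-tuple $\sigma$ of satisfying assignments, one for each constraint of $a$. Its *projection* $\sigma|_q\in\Sigma^k$ is the answer that it requires from the second player. Here $\Sigma$ is the set of all values of variables. There are $2^{\tilde O(\sqrt t)}$ questions, labels and projections.

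Let $I(a)$ be the set of $i\in[b]$ such that the coordinate $y_i$ occurs in a block read by a constraint of $a$. Thus $|I(a)|\le2k\ell$. Let $Y(\sigma)\subseteq I(a)$ be the set of $i$ such that some block value in $\sigma$ has a $1$ at an occurrence of $y_i$. In the network, $Y(\sigma)$ will be the set of sensors that $\sigma$ claims to be alive.

**Lemma 3.** *There is a circuit of size $2^{\tilde O(\sqrt t)}$ that maps a set $L$ of question–label pairs to a list of strings, with the following property. Suppose that $|L|\le tN$ and that $Y(\sigma)\subseteq x$ for all $(a,\sigma)\in L$. Suppose also that the players can play so that, with probability at least $t^{-3}$, they win the repeated game and the first player's question and answer form a pair of $L$. Then the list contains a near witness for $x$.*

**Proof.** Let $W_j$ consist of the zero string and all values given to $X_j$ by labels in $L$. Then $|W_j|\le1+2ktN$. For every $J\subseteq[r]$ with $|J|\ge r/2$, enumerate the strings $\xi=(y,w)$ such that $\xi|_{S_j}\in W_j$ for all $j\in J$, and list their parts $w$. To do so, choose the block values and then the at most $d$ remaining bits, using Lemma 2(i). The number of choices is at most

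$$
2^r(1+2ktN)^r\,2^d=2^{\tilde O(\sqrt t)},
$$

which gives a circuit of the stated size.

Restrict the basic game by declaring a loss whenever the first player gives some $X_j$ a value outside $W_j$. This is a projection game, and by hypothesis its $k$-fold repetition has value at least $t^{-3}$. If its own value were at most $1-\rho/32$, Fact 2 would bound the repeated value by $e^{-\Omega(\ln^2t)}<t^{-3}$. So its value exceeds $1-\rho/32$.

An optimal strategy of the second player in the restricted game is an assignment $\phi$. We may assume $\phi(X_j)\in W_j$ for all $j$, since other values never win. For each constraint violated by $\phi$, the players lose on at least one of its variables. Hence $\phi$ violates less than a fraction $\rho/16$ of $\mathcal C$.

By Lemma 2(iii), some $\xi=(y,w)\in R$ has $\xi|_{S_j}\in W_j$ for at least $r/2$ indices $j$. So $w$ is listed. No value in any $W_j$ sets $y_i=1$ with $i\notin x$, and these blocks contain all but at most $d$ coordinates. Thus $|y\setminus x|\le d$. ∎

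### 3.3 The network

Set $s=\lceil1/\delta\rceil$. We need the following partition system.

**Lemma 4.** *There is a list $F$ of $\lceil e^m\rceil$ functions $\chi:\Sigma^k\to[s]$ with the following property. For every partial function $\varphi$ from $\Sigma^k$ to $[s]$ defined on at most $(1-2\delta)sm$ points, some $\chi\in F$ differs from $\varphi$ at all of these points.*

**Proof.** A uniformly random $\chi$ works for a given $\varphi$ with probability at least

$$
(1-1/s)^{(1-2\delta)sm}\ge e^{-(1-2\delta)sm/(s-1)}\ge e^{-(1-\delta)m}.
$$

So $\lceil e^m\rceil$ independent choices all fail with probability at most $\exp(-e^{\delta m})$. There are at most $(1+s|\Sigma|^k)^{sm}=e^{O(m^2)}$ partial functions to consider, and the union bound applies. ∎

A *test* is a tuple $e=(q,a_1,\dots,a_s)$ in which each $(a_j,q)$ is a possible pair of questions. A *random test* is obtained by drawing $q$ as the referee does, then drawing the $a_j$ independently from the referee's distribution conditioned on $q$. Each $a_j$ is then uniform in $A$. Put $I(e)=\bigcup_jI(a_j)$.

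The graph $G$ has $b$ vertices called *guards*, numbered $1,\dots,b$. Its other vertices come in *classes*, each consisting of $\lceil2tN/p\rceil$ nonadjacent vertices with the same neighbors:

- a *label class* $(a,\sigma)$ for each $a\in A$ and each label $\sigma$ of $a$;
- a *spare class* $(a,\tau)$ for each $a\in A$ and $\tau\in[t^2]$;
- a *client class* $(e,K,\chi,\tau)$ for each test $e$, each $K\subseteq I(e)$, each $\chi\in F$ and each $\tau\in[t^2]$;
- one class of *hubs*.

Hubs are adjacent to all guards, label vertices and spares. A client of class $(e,K,\chi,\tau)$, where $e=(q,a_1,\dots,a_s)$, is adjacent to:

1. the guards in $K$;
2. the spare class $(a_1,\tau)$;
3. for each $j\in[s]$, every label class $(a_j,\sigma)$ with $\chi(\sigma|_q)=j$ and $Y(\sigma)\cap K=\emptyset$.

There are no other edges. Rules 1 and 3 form the central gadget. When $K$ is the set of failed guards in $I(e)$, the client has no surviving guard, and a label that claims a failed guard to be alive cannot serve it. The spares only limit the cost of rare failure patterns.

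The graph is connected and bipartite, with hubs and clients on one side. The class size and the numbers of labels, tests and sets $K$ per test are all $2^{\tilde O(\sqrt t)}$. By (2), the order $n$ of $G$ satisfies

$$
m\le\ln n\le(1+o(1))m. \tag{6}
$$

Call $V'$ *healthy* if every class has at least $tN$ survivors. Let $x\subseteq[b]$ be the set of surviving guards.

**Lemma 5.** *If $V'$ is healthy, then $\gamma(G[V'])\le t^2N+1$. If moreover $(x,w)\in R$ for some $w$, then $\gamma(G[V'])\le N+b+1$.*

**Proof.** One surviving hub and one survivor from each spare class dominate $G[V']$. This proves the first bound.

For the second, take the satisfying assignment $\phi$ that Lemma 2(ii) provides for $(x,w)$. It induces a label $\sigma_a$ of each question $a$, with $Y(\sigma_a)\subseteq x$. Select all surviving guards, one surviving hub, and one survivor from each class $(a,\sigma_a)$. All vertices other than clients are then dominated.

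Consider a client of class $(e,K,\chi,\tau)$. If $K$ meets $x$, a guard dominates it. Otherwise $Y(\sigma_a)\cap K=\emptyset$ for all $a$. The labels $\sigma_{a_1},\dots,\sigma_{a_s}$ have the same projection $\phi(q)$. So the client is adjacent to the class $(a_j,\sigma_{a_j})$ with $j=\chi(\phi(q))$. ∎

**Lemma 6.** *Let $V'$ be healthy, and let $D$ be a dominating set of $G[V']$ with $|D|\le(1-3\delta)mN$. Then*

$$
L=\{(a,\sigma):\ D\text{ meets the label class }(a,\sigma)\text{ and }Y(\sigma)\subseteq x\}
$$

*satisfies the hypotheses of Lemma 3.*

**Proof.** Only the winning probability needs proof. Write $L(a)$ for the set of labels of $a$ in $L$. Call $a$ *saturated* if $D$ meets all its $t^2$ spare classes. At most $mN/t^2\le N/t$ questions are saturated. Call a test *light* if $a_1$ is not saturated and

$$
\sum_{j=1}^s|L(a_j)|\le(1-2\delta)sm .
$$

For a random test, this sum has mean at most $(1-3\delta)sm$. By Markov's inequality, it exceeds the bound with probability at most $(1-3\delta)/(1-2\delta)\le1-\delta$. So a random test is light with probability at least $\delta-1/t\ge\delta/2$.

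We claim that every light test has a *collision*: indices $j\ne j'$ and labels $\sigma\in L(a_j)$, $\sigma'\in L(a_{j'})$ with $\sigma|_q=\sigma'|_q$. Suppose not. Then setting $\varphi(\sigma|_q)=j$ for all $j$ and all $\sigma\in L(a_j)$ defines a partial function. Choose $\chi\in F$ that differs from it at every point of its domain, by Lemma 4. Choose $\tau$ so that $D$ misses the spare class $(a_1,\tau)$, and put $K=I(e)\setminus x$.

Since $|D|<tN$, the class $(e,K,\chi,\tau)$ has a survivor outside $D$. This survivor has a neighbor in $D$, which can be neither a guard nor a spare. So it lies in a label class $(a_j,\sigma)$ with $\chi(\sigma|_q)=j$ and $Y(\sigma)\subseteq I(e)\setminus K\subseteq x$. But then $\sigma\in L(a_j)$, so $\varphi(\sigma|_q)=j=\chi(\sigma|_q)$. This contradicts the choice of $\chi$ and proves the claim.

Consequently, for some fixed $j\ne j'$, a random test is light and has a collision at $(j,j')$ with probability at least $\delta/(2s^2)$. In that event, both label sets have size at most $sm$.

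Let the first player answer $a$ with a uniform label of $L(a)$. Let the second draw $a'$ from the referee's distribution conditioned on $q$, and answer with the projection of a uniform label of $L(a')$. If a set is empty, the player answers arbitrarily. The triple $(q,a,a')$ is distributed as $(q,a_j,a_{j'})$. So the players win, using a pair of $L$, with probability at least

$$
\frac{\delta}{2s^2}\cdot\frac1{(sm)^2}\ge t^{-3}.
$$

Their random choices can be fixed without lowering this probability. ∎

## 4 Inapproximability for arbitrary modification strategies

We first collect the properties of the network.

**Proposition 2.** *Assume that a $\lambda$-hard function exists, let $m$ satisfy (1), and fix $p,\varepsilon\in(0,1)$. For all large $t$ there is a connected bipartite graph $G$, of order $n$ satisfying (6), with $O(t)$ guards and the following property. Let each guard survive with probability $p$, and each other vertex with any probability in $[p,1]$. Then every strategy $\mathtt M$ of size at most $2^{\lambda/3}$ satisfies*

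$$
\mathbb E(G,\mathtt M)\ge(1-\varepsilon)\ln n\cdot\mathbb E^*(G), \tag{7}
$$

$$
\Pr\bigl[\,|\mathtt M(V')|\ge(1-\varepsilon)\ln n\cdot\gamma(G[V'])\,\bigr]\ge1-o(1). \tag{8}
$$

**Proof.** Take the graph of Section 3.3 with $\delta=\varepsilon/4$. Each class has at least $2tN$ survivors in expectation. By Chernoff's bound, it has fewer than $tN$ with probability at most $e^{-tN/4}\le e^{-t}$. So $V'$ is healthy except with probability at most $ne^{-t}$.

By Lemmas 1(a) and 5, $\gamma(G[V'])\le N+b+1$ with probability $1-o(1)$. The same lemmas, with (2), (5) and (6), give

$$
\mathbb E^*(G)\le(N+b+1)+t^{-3}(t^2N+1)+n^2e^{-t}=(1+o(1))N. \tag{9}
$$

Now fix any healthy outcome for the vertices other than the guards. The set $x$ is independent of this outcome. Consider the circuit that, on input $x$, computes $D=\mathtt M(V')$, forms the set $L$ of Lemma 6, and applies the circuit of Lemma 3. Since $\ln n=o(\lambda)$, its size is at most

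$$
2^{\lambda/3}+n^{O(1)}+2^{\tilde O(\sqrt t)}\le2^{\lambda/2}.
$$

Whenever $|D|\le(1-3\delta)mN$, it lists a near witness for $x$. By Lemma 1(b), this happens with probability at most $t^{-3}$. Averaging over the fixed outcome,

$$
\Pr\bigl[\,|\mathtt M(V')|\le(1-3\delta)mN\,\bigr]\le t^{-3}+ne^{-t}=o(1). \tag{10}
$$

Since $m=(1-o(1))\ln n$ and $3\delta<\varepsilon$, inequalities (9) and (10) give (7). Inequality (10) and the high-probability bound on $\gamma(G[V'])$ give (8). ∎

### 4.1 Sensors with a common survival probability

**Theorem 1.** *Assume that a $t^{1/2+\alpha}$-hard function exists for some $\alpha>0$. For all $p,\varepsilon\in(0,1)$ there are connected bipartite graphs, of arbitrarily large order $n$, with the following property. If every vertex survives independently with probability $p$, then every modification strategy of size at most $n^{(\ln n)^{\alpha/2}}$ satisfies (7) and (8).*

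**Proof.** Apply Proposition 2 with $\lambda=t^{1/2+\alpha}$ and $m=t^{1/2+\alpha/2}$. The logarithm of the allowed size is $O(m^{1+\alpha/2})$. Since $m=o(t)$, this is $o(m\,t^{\alpha/2})=o(\lambda)$. So the size is at most $2^{\lambda/3}$. ∎

Together with Proposition 1, this determines the best ratio.

**Corollary 1.** *Under the assumption of Theorem 1, for every fixed $p\in(0,1)$, the infimum of the constants $c$ such that polynomial-size strategies achieve ratio $c\ln n$ on all large networks is $1$.*

### 4.2 Networks with few unreliable sensors

The hardness in Proposition 2 comes from the guards alone. With exponential security, their number can be brought down to the limit set by Proposition 1.

**Theorem 2.** *Assume that a $\beta t$-hard function exists for some $\beta>0$. Let $g(n)/\ln n\to\infty$ and fix $p,\varepsilon\in(0,1)$. There is an infinite sequence of connected bipartite networks in which at most $g(n)$ vertices survive with probability $p$ and all others survive surely, with the following property. For every constant $c$, on all large networks of the sequence, every strategy of size at most $n^c$ satisfies (7) and (8).*

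**Proof.** Set

$$
\psi(t)=\min\Bigl\{t^{1/4},\ \inf\{g(n)/\ln n:\ \ln n\ge t^{3/4}\}\Bigr\},
$$

which tends to infinity. Then $m=t/\sqrt\psi$ satisfies $t^{7/8}\le m=o(t)$, so Proposition 2 applies with $\lambda=\beta t$. Let all vertices other than the guards survive surely.

Since $\ln n\ge m\ge t^{3/4}$, we have $g(n)\ge\psi\ln n$. The number of guards is $O(t)=O(\sqrt\psi\,\ln n)$, which is at most $g(n)$ for large $t$. Finally, $2^{\lambda/3}=n^{\Omega(\sqrt\psi)}$ eventually exceeds every fixed power of $n$. ∎

## 5 Conclusion

A priori optimization rests on the hope that work done before an emergency improves what can be done during it. For MAX INDEPENDENT SET the gain is enormous. For domination in general networks, assuming one-way functions of security $2^{t^{1/2+\alpha}}$, no polynomial amount of stored information and no efficient strategy improves the leading term of the greedy ratio. This holds however close to $1$ the fixed survival probability is.

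Two limits of the result should be noted. Our networks are specially constructed, so the bounds say nothing about restricted classes such as unit disk graphs. Also, the proof needs a security exponent above $1/2$: blocks of length $\ell$ leave about $t/\ell$ coordinates unchecked, while the gadget has size exponential in $\ell$. We leave open whether an arbitrary one-way function suffices, even to exclude every constant ratio.
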